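\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bE}{\mathbf E}\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}\newcommand{\bO}{\mathbf O}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}\newcommand{\bU}{\mathbf U}\newcommand{\bW}{\mathbf W}
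\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}\newcommand{\bh}{\mathbf h}\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bi}{\mathbf 1}
\newcommand{\bmu}{\boldsymbol\mu}\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\bDel}{\boldsymbol\Delta}\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bXi}{\boldsymbol\Xi}
\newcommand{\bGam}{\boldsymbol\Gamma}\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bphi}{\boldsymbol\phi}\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\bth}{\boldsymbol\theta}\newcommand{\bla}{\boldsymbol\lambda}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}\newcommand{\cU}{\mathcal U}
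\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\bf\large The attainable efficient frontier:\\ minimax portfolio selection in high dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the best out-of-sample efficient frontier that a data-driven portfolio rule can guarantee when the mean vector and the covariance matrix are unknown and the number of assets $p$ grows with the sample size $n$ so that $p/n\to c\in(0,\infty)$. The assets are listed in a fixed order and may have histories of unequal length. The answer is an explicit integral of the population frontiers of the first $k$ assets, $k\le p$. No rule can guarantee more, even if it is told these frontiers and the returns are normal. A closed-form shrinkage estimator attains the bound without knowing any parameter. It does so under a fourth-moment condition, without assumptions on the spectrum of the covariance matrix, for every risk aversion and for every $c$, including $c\ge1$. For equal histories and $c<1$ it asymptotically dominates all combinations of the target with sample efficient portfolios. For $c\ge1$ no rotation-equivariant rule, nonlinear shrinkage included, can guarantee a gain over the equally weighted portfolio, whereas the new estimator does. We also show that the oracle estimator of Bodnar, Okhrin and Parolya for $c>1$ has no feasible counterpart.
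\end{abstract}

\noindent JEL Classification: G11, C13, C44, C58\\
\noindent{\it Keywords}: efficient frontier, minimax bound, shrinkage, unequal histories, random matrix theory.

\section{Introduction}

An investor who follows Markowitz (1952) chooses weights $\bw$ with $\bw'\bi=1$ so as to maximize
\begin{equation}\label{MV}
U(\bw)=\bw'\bmu-\frac\gamma2\,\bw'\bSig\bw ,
\end{equation}
where $\bmu$ and $\bSig$ are the mean vector and the covariance matrix of $p$ asset returns and $\gamma>0$ is the risk aversion. Put $\bZ=(\bi,\bmu)$. By Merton (1972), the efficient frontier is determined by the $2\times2$ matrix $\bM=\bZ'\bSig^{-1}\bZ$, which we call the \emph{frontier matrix}. The variance and the mean of the global minimum variance (GMV) portfolio and the slope parameter are
\[
V=1/M_{11},\qquad R=M_{12}/M_{11},\qquad s=M_{22}-M_{12}^2/M_{11},
\]
and the maximum of \eqref{MV} is
\begin{equation}\label{UM}
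\cU(\bM)=R+\frac{s}{2\gamma}-\frac\gamma2V=\min_{x\in\mathbb R}\Big\{x+\frac1{2\gamma}(-x,1)\bM(-x,1)'\Big\}.
\end{equation}
The last expression shows that $\cU$ is nondecreasing in the Loewner order $\preceq$. A single portfolio has the frontier matrix $\bM[\bw]=\bZ'\bw\bw'\bZ/\bw'\bSig\bw$, and $U(\bw)=\cU(\bM[\bw])$. The inequality $\bM[\bw]\preceq\bM$ says that $\bw$ lies on or inside the frontier of $\bM$. It bounds the utility of $\bw$ for all $\gamma$ at once.

When the parameters are estimated and $p$ is comparable to $n$, the population frontier is out of reach, and the plug-in portfolio often loses to equal weights (DeMiguel et al., 2009). One remedy is to mix sample efficient portfolios with each other or with a target (Kan and Zhou, 2007; Frahm and Memmel, 2010; Bodnar, Parolya and Schmid, 2018). Bodnar, Okhrin and Parolya (2023), henceforth BOP, find the best mixture of the sample solution of \eqref{MV} and a target $\bb$ as $p/n\to c$. Their theory is distribution-free, allows any positive definite $\bSig$, and involves only the parameters $R,V,s$ and the mean and variance of the target. Its optimality, however, refers to a one-parameter family. Moreover, $c=1$ is excluded, and for $c>1$ the theory concerns an oracle built from the unknown $\bSig$, which is replaced in practice by a Moore--Penrose approximation.

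A second remedy modifies the eigenvalues of the sample covariance matrix. It includes nonlinear shrinkage (Ledoit and Wolf, 2017; Bodnar, Derumigny and Parolya, 2026), ridge regularization with a target (Bodnar, Parolya and Thors\'en, 2022), pseudo-inverses (Bodnar and Parolya, 2024) and the ridgeless portfolio (Chang et al., 2026). Such methods can be used when $p>n$, but their performance depends on the spectrum of $\bSig$, and they too are optimized within prescribed families.

Our aim is to find out how much of the efficient frontier can be secured by \emph{any} rule under assumptions of the BOP type. Let the assets be listed in an order chosen by the investor, with the target first, and let $\bM(t)$ be the limiting frontier matrix of the first $tn$ of them. For equal histories and an absolutely continuous function $\bM(\cdot)$ with derivative $\dot\bM$, the answer is the frontier with matrix
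\begin{equation}\label{intro}
\bM^*=\bM(0)+\int_0^{\min(c,1)}(1-t)^2\,\dot\bM(t)\big[\bM(t)+\bE+(1-t)\dot\bM(t)\big]^{-1}\dot\bM(t)\,dt ,
\end{equation}
where $\bE=\mathrm{diag}(0,1)$. Theorem \ref{th1} gives a bona fide estimator which reaches $\bM^*$ in every market. Theorem \ref{th2} shows that no rule can guarantee more. Both theorems allow general $\bM(\cdot)$ and histories of unequal length, in which case the listing dates supply the order.

Several ingredients have precedents. Shrinking successive blocks separately, and proving optimality with a Gaussian prior, is the method of Pinsker (1980) and Efromovich and Pinsker (1984) for sequence models. Exact minimax results for random-design regression are due to Dicker (2016), with known covariance matrix, and Mourtada (2022), with unrestricted coefficients. That an ordering helps when $\bSig$ is unknown goes back to the triangular covariance estimator of James and Stein (1961). Hansen (2007) averages nested regressions, and Lassance et al.\ (2024) select a single number of assets. The work closest to the construction of our estimator is that of LeJeune et al.\ (2020) and Ando and Komaki (2023), who compute the limiting risk of averages of least squares fits on subsets of features and observations. Lemma \ref{lem:fund} is a portfolio analogue of their cross-moment formulas; for overlapping samples see also Bodnar, Parolya and Thors\'en (2021). Unequal histories are treated by Stambaugh (1997) and Gramacy et al.\ (2007) through the likelihood factorization of Anderson (1957), which we also use. To our knowledge, the frontier $\bM^*$ and its optimality among all rules are new.

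Section 2 presents the oracle estimator, the bona fide estimator and the bound for arbitrary rules. Section 3 compares them with existing methods, and Section 4 summarizes. The proofs are in the Appendix.

\section{Optimal nested shrinkage of the mean-variance portfolio}

Dates $i=1,\dots,n$ are counted backwards from the present, and the returns are
\[
\by_i=\bmu+\bSig^{1/2}\bx_i .
\]
All quantities may depend on $n$, and $p/n\to c\in(0,\infty)$ throughout. The investor fixes a nonrandom basis $\bb_1,\dots,\bb_p$ of $\mathbb R^p$ with $\bb_k'\bi=1$, where $\bb_1=\bb$ is the target. Typically $\bb_2,\dots,\bb_p$ are individual assets. The $k$th \emph{universe} is the column space of $\bB_k=(\bb_1,\dots,\bb_k)$. Its frontier matrix is
\[
\bM_k=\bZ'\bB_k(\bB_k'\bSig\bB_k)^{-1}\bB_k'\bZ,\qquad\text{and we put}\quad \bP_k=\bM_k+\bE .
\]
The matrices $\bP_k$ are positive definite and nondecreasing in $k$. The return $\bb_k'\by_i$ is observed for $i\le n_k$, where $n=n_1\ge\dots\ge n_p$. A \emph{rule} is any measurable, possibly randomized, function $\hat\bw$ of the observations with $\hat\bw'\bi=1$. We use the following assumptions.

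\begin{itemize}
\item[(A1)] $\bmu$ and $\bSig$ are nonrandom and $\bSig$ is positive definite.
\item[(A2)] The $\bx_i$ are i.i.d.\ with mean zero and identity covariance matrix. There is a constant $\kappa_0$ such that $\Var(\bx_1'\bC\bx_1)\le\kappa_0\tr\bC^2$ for all $n$ and all symmetric $\bC$.
\item[(A3)] With $k(t)=1+\lfloor(p-1)t/c\rfloor$, we have $\bM_{k(t)}\to\bM(t)$ and $n_{k(t)}/n\to\nu(t)>0$ for every $t\in[0,c]$. Moreover $M_{11}(0)>0$, and $\bM$ and $\nu$ have no common discontinuity.
\end{itemize}

Assumption (A2) holds when the entries of $\bx_1$ are independent with bounded fourth moments. We call $\bM(\cdot)$ the \emph{profile} of the market. For equal histories, and with returns measured in standard deviations of the target, Helly's selection theorem gives (A3) along subsequences as soon as $\bmu'\bSig^{-1}\bmu$ and the ratio of the target variance to the GMV variance are bounded.

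For $\bX\succeq0$ and $\bY\succ0$ let $\bX:\bY=\bX-\bX(\bX+\bY)^{-1}\bX$ be the parallel sum (Anderson and Duffin, 1969). Put $\bP(t)=\bM(t)+\bE$ and $\omega(t)=(1-t/\nu(t))_+$. The \emph{attainable frontier matrix} is
\begin{equation}\label{Mstar}
\bM^*=\bM(0)+\int_0^c\omega(t)\,d\bM(t)-\int_0^c\big(\omega(t)\dot\bM(t)\big):\frac{\bP(t)}{\nu(t)}\;dt .
\end{equation}
The first integral is a Riemann--Stieltjes integral. The derivative $\dot\bM$ exists almost everywhere because $\bM$ is monotone. For $\nu\equiv1$ and absolutely continuous $\bM$, formula \eqref{Mstar} reduces to \eqref{intro}.

The formula separates two costs. The contribution of the $k$th asset is discounted by $(1-k/n_k)_+$, because its hedge against the earlier assets has to be estimated. The last integral is the cost of estimating the price and the mean of the hedged asset.

\subsection{Oracle estimator}

Let $\bar\by_m$ and $\bS_m$ be the sample mean and the sample covariance matrix, with divisor $m$, of the first $m$ dates, and let $\hat\bZ_m=(\bi,\bar\by_m)$. For $k<m\le n_k$ the following matrices are observable:
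\begin{align*}
\bF(k,m)&=(1-k/m)\,\bB_k(\bB_k'\bS_m\bB_k)^{-1}\bB_k'\hat\bZ_m ,\\
\hat\bM(k,m)&=\hat\bZ_m'\bB_k(\bB_k'\bS_m\bB_k)^{-1}\bB_k'\hat\bZ_m,\qquad
\hat\bP(k,m)=(1-k/m)\big(\hat\bM(k,m)+\bE\big).
\end{align*}
The two columns of $\bF(k,m)$ span the sample efficient portfolios of the $k$th universe.

Let $J=J_n$ be a power of two with $J\to\infty$ and $\log J=o(\log n)$. Put $k_j=k(cj/J)$ and $m_j=n_{k_j}$ for $0\le j\le J$. Let $J^*$ be the largest $j$ with $1-k_j/m_j\ge1/J$. Define
\[
\bD_0=\bF(1,n),\qquad \bD_j=\bF(k_j,m_j)-\bF(k_{j-1},m_j),\quad 1\le j\le J^* .
\]
Thus $\bD_j$ is the change in the sample funds caused by admitting the $j$th block of assets. Further let $\bDel_0=\bN_0=\bM_1$ and
\begin{equation}\label{DN}
\bDel_j=\bP_{k_j}-\bP_{k_{j-1}},\qquad
\bN_j=\frac{\bP_{k_j}}{1-k_j/m_j}-\frac{\bP_{k_{j-1}}}{1-k_{j-1}/m_j},\quad j\ge1 .
\end{equation}

We call a family of random matrices \emph{negligible} if, for some $\rho>0$ and all large $n$, each member is well defined and has norm at most $n^{-\rho}$ with probability at least $1-n^{-\rho}$. This property is preserved by sums of $n^{o(1)}$ terms and by factors of size $n^{o(1)}$.

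\begin{proposition}\label{prop1}
Assume (A1) and (A2), and let $\bQ_j=\bP_{k_j}^{1/2}$. Then the matrices
\[
\bQ_j^{-1}(\bZ'\bD_j-\bDel_j)\bQ_j^{-1},\qquad
\bQ_j^{-1}\big(\bD_j'\bSig\bD_l-1_{\{j=l\}}\bN_j\big)\bQ_l^{-1},\qquad 0\le j,l\le J^*,
\]
form a negligible family.
\end{proposition}

Out of sample, the funds $\bD_j$ are therefore asymptotically uncorrelated. Their prices and means are given by $\bDel_j$ and their covariance matrices by $\bN_j$. The Markowitz problem for these funds splits into blocks, and it leads to the matrix shrinkage intensities $\bK_j=\bN_j^{-1}\bDel_j$. The resulting oracle funds and their frontier matrix are
\[
\bG=\bD_0+\sum_{j=1}^{J^*}\bD_j\bK_j,\qquad
\bM_n^*=\bM_1+\sum_{j=1}^{J^*}\bDel_j\bN_j^{-1}\bDel_j .
\]

\subsection{Estimation of the shrinkage intensities. Bona fide estimator}

We estimate the matrices in \eqref{DN} by
\[
\hat\bDel_j=\hat\bP(k_j,m_j)-\hat\bP(k_{j-1},m_j),\qquad
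\hat\bN_j=\hat\bM(k_j,m_j)-\hat\bM(k_{j-1},m_j).
\]
Put $\hat\bK_j=\hat\bN_j^{-1}\hat\bDel_j$, and let $\hat\bg_1,\hat\bg_2$ be the columns of $\hat\bG=\bD_0+\sum_{j=1}^{J^*}\bD_j\hat\bK_j$. The \emph{nested shrinkage estimator} is
\begin{equation}\label{NS}
\hat\bw_{NS}=\frac{\hat\bg_1}{\bi'\hat\bg_1}+\frac1\gamma\Big(\hat\bg_2-\frac{\bi'\hat\bg_2}{\bi'\hat\bg_1}\,\hat\bg_1\Big),
\end{equation}
with $\hat\bw_{NS}=\bb$ if this expression is undefined. It is the classical solution of \eqref{MV} with $\hat\bG$ in place of $\bSig^{-1}\bZ$. No generalized inverse is needed for any $c$.

\begin{theorem}\label{th1}
(a) Assume (A1) and (A2). Let $\bX_n$ be any of the matrices
\[
\bZ'\hat\bG,\qquad \hat\bG'\bSig\hat\bG,\qquad \hat\bM(1,n)+\sum_{j=1}^{J^*}\hat\bDel_j\hat\bK_j .
\]
Then $(\bM_n^*+\bE)^{-1/2}(\bX_n-\bM_n^*)(\bM_n^*+\bE)^{-1/2}$ is negligible.

(b) If (A3) also holds, then $\bM^*_n\succeq\bM^*-o(1)\bI$, and for every $\gamma>0$
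\[
U(\hat\bw_{NS})=\cU(\bM_n^*)+o_P(1)\ \ge\ \cU(\bM^*)-o_P(1).
\]
\end{theorem}

Part (a) puts no bound on $\bmu$ or $\bSig$. Its third matrix is observable, so it provides a consistent estimate of the frontier that is realized out of sample.

\subsection{Optimality among all portfolio rules}

The next theorem is the main result.

\begin{theorem}\label{th2}
Let $\bM(\cdot)$ be any nondecreasing function from $[0,c]$ to the positive semidefinite $2\times2$ matrices, with $\bM(0)$ of rank one and $M_{11}(0)>0$. Let the history lengths satisfy the conditions in (A3). For every $\varepsilon>0$ there is $\kappa<\infty$ with the following property. For every sequence of rules $\hat\bw_n$ there is a sequence of markets with normal returns and profile $\bM(\cdot)$ such that
\begin{equation}\label{cond}
\kappa^{-1}\|\bz\|^2\le\bz'\bSig\bz\le\kappa\|\bz\|^2\quad\text{whenever }\bz'\bi=0,
\end{equation}
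and
\[
\Prob\big(\bM[\hat\bw_n]\preceq\bM^*+\varepsilon\bI\big)\longrightarrow1 .
\]
\end{theorem}

The rules may depend on $\bM(\cdot)$, $\varepsilon$ and $\kappa$. By \eqref{cond}, the bound does not rely on covariance matrices that degenerate as $n\to\infty$.

Say that a rule \emph{guarantees} the utility $u$ on a class of market sequences if $U(\hat\bw_n)\ge u-o_P(1)$ along each sequence of the class. Since $\cU$ is monotone and continuous, the two theorems give the following statement.

\begin{corollary}\label{cor1}
On the class of all markets which satisfy (A1)--(A3) with given $\bM(\cdot)$ and given history lengths, the highest utility that a rule can guarantee is $\cU(\bM^*)$. The estimator \eqref{NS} guarantees it simultaneously on all these classes.
\end{corollary}

\begin{remark}
The integrals in \eqref{Mstar} over any subinterval have a positive semidefinite difference. Appending assets to the list therefore never lowers the attainable frontier, and nothing singular happens at $c=1$. Assets whose rank exceeds the length of their history add nothing to it. For equal histories, a jump of $\bM$ at zero is recovered in full, so a few factor portfolios placed at the head of the list carry no asymptotic estimation cost.
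\end{remark}

\section{Comparison with existing estimators}

In this section all histories have length $n$. Put $\bDel=\bM(c)-\bM(0)$ and
\begin{equation}\label{Mcirc}
\bM^\circ=\bM(0)+(1-c)_+\,\bDel\big(\bDel+c\,\bP(0)\big)^{-1}\bDel .
\end{equation}
This matrix does not involve the order of the assets. It depends only on the five parameters used by BOP.

Call a rule \emph{rotation equivariant} if replacing every $\by_i$ by $\bO\by_i$ turns $\hat\bw$ into $\bO\hat\bw$, for all orthogonal $\bO$ with $\bO\bi=\bi$. Plug-in rules that combine the sample mean with nonlinear shrinkage, a ridge inverse, its ridgeless limit or the Moore--Penrose inverse have this property. So do their mixtures with equal weights, if the intensity is rotation invariant.

\begin{theorem}\label{th3}
(a) It holds that $\bM^*\succeq\bM^\circ$. For $c<1$ there is equality if and only if $(1-t)\bP(t)^{-1}$ is affine in $t$. For $c\ge1$ there is equality if and only if $\bM$ is constant on $[0,1)$. A profile with equality exists for all endpoints $\bM(0)\preceq\bM(c)$.

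(b) Let $c<1$ and assume (A1)--(A3). Every linear combination $\hat\bw$ of $\bb$, $\bS_n^{-1}\bi$ and $\bS_n^{-1}\bar\by_n$, with arbitrary data-dependent coefficients and $\hat\bw'\bi=1$, satisfies $\bM[\hat\bw]\preceq\bM^\circ+o_P(1)\bI$. The utility of \eqref{NS} with a single block ($J^*=1$, $k_1=p$) tends to $\cU(\bM^\circ)$ in probability.

(c) Let $\bb=\bi/p$. For rotation-equivariant rules, Theorem \ref{th2} holds with $\bM^\circ$ in place of $\bM^*$, whatever the profile.
\end{theorem}

If $\bM^*\ne\bM^\circ$, then $\cU(\bM^*)>\cU(\bM^\circ)$ for all but at most one $\gamma$. Indeed, by \eqref{UM} equality forces $(\bM^*-\bM^\circ)(-x,1)'=\mathbf0$ at the minimizer $x$ for $\bM^\circ$, and this minimizer is strictly decreasing in $\gamma$. By (a) and (b), nested shrinkage thus dominates the BOP estimator and the three-fund rules for $c<1$, market by market and for every ordering.

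Applying Theorem \ref{th2} to the extremal profile in (a), and using (b), we also obtain the exact answer in the original setting of BOP.

\begin{corollary}\label{cor2}
If only $\bM(0)$ and $\bM(c)$ are prescribed, the highest utility that can be guaranteed is $\cU(\bM^\circ)$. For $c\ge1$ this is the utility of the target.
\end{corollary}

\begin{remark}
For $c>1$, the BOP oracle with mean-variance calibration improves on the target by a fixed amount in all markets with the same five parameters, provided that its limiting intensity is not zero. By Corollary \ref{cor2}, no feasible rule does so. Under their assumptions, therefore, neither the Moore--Penrose inverse nor any other device reproduces that oracle, even for $1<c\le2$.
\end{remark}

To see the size of the gain, consider an index model $\bb_k'\by=\alpha_k+\beta_k\bb'\by+e_k$, $k\ge2$, with uncorrelated residuals of variance $\sigma_k^2$. Then $\bM_k-\bM_{k-1}=\ba_k\ba_k'$ with $\ba_k=(1-\beta_k,\alpha_k)'/\sigma_k$. If these contributions are spread evenly along the list, so that the order carries no information, the profile is $\bM(t)=\bM(0)+t\bDel/c$. Formula \eqref{intro} gives
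\[
\bM^*=\bM(0)+g(c)\,\bDel\big(\bDel+c\,\bP(0)\big)^{-1}\bDel,\qquad
g(c)=\begin{cases}1-c+c^2/3,&c\le1,\\ 1/(3c),&c\ge1.\end{cases}
\]
The factor $g(c)$ compares with the factor in \eqref{Mcirc} as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$c$&0.2&0.5&0.8&1&2\\\hline
nested shrinkage, $g(c)$&0.813&0.583&0.413&0.333&0.167\\
bound for rotation-equivariant rules, $(1-c)_+$&0.800&0.500&0.200&0&0
\end{tabular}
\end{center}
The second row is a bound on guarantees. In a particular market, for instance one with $\bSig$ close to a multiple of the identity, a spectral method can do better than \eqref{NS}.

\section{Summary}

We have identified the efficient frontier that can be secured from data in a large market. It is the explicit functional \eqref{Mstar} of the nested population frontiers and the history lengths. One distribution-free estimator attains it for all concentration ratios and risk aversions, and no rule has a better guarantee. If only the overall frontier and the target are specified, a three-fund rule is minimax for $c<1$ and the target itself is minimax for $c\ge1$. The results are asymptotic and hold in probability. They require serially independent returns and an order chosen without using those returns. The best guarantee for a fixed value of $\kappa$ in \eqref{cond}, and the empirical performance of the estimator, are not studied here.

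\section{Appendix: Proofs}

The parallel sum satisfies $\bu'(\bX:\bY)\bu=\min_\bv\{\bv'\bX\bv+(\bu-\bv)'\bY(\bu-\bv)\}$. Hence it is nondecreasing, positively homogeneous and concave in $(\bX,\bY)$, and therefore superadditive. It is positive semidefinite and bounded by both $\bX$ and $\bY$. For symmetric $\bDel_j$ and positive definite $\bN_j$, with sums $\bDel$ and $\bN$, expanding the right-hand side shows that
\begin{equation}\label{CS}
\sum_j\bDel_j\bN_j^{-1}\bDel_j-\bDel\bN^{-1}\bDel=\sum_j(\bDel_j-\bN_j\bK)'\bN_j^{-1}(\bDel_j-\bN_j\bK)\succeq0,\qquad\bK=\bN^{-1}\bDel .
\end{equation}

\begin{lemma}\label{lem:det}
(a) Consider partitions of $[0,c]$ into cells $[s,t]$ with mesh tending to zero, and let $x,y\in\{s,t\}$ be tags. Then the sums over the cells of
\[
\omega(x)\big(\bM(t)-\bM(s)\big)\quad\text{and}\quad
\Big(\omega(x)\big(\bM(t)-\bM(s)\big)\Big):\frac{(t-s)\bP(y)}{\nu(y)}
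\]
converge to the first and the second integral in \eqref{Mstar}, respectively.

(b) Let $\bL(t)$ be a nondecreasing symmetric $2\times2$ matrix function on $[0,c]$ with $\bL(0)=0$. There are vectors $\bal_2,\dots,\bal_p\in\mathbb R^2$, depending on $n$, with $\sum_{k=2}^{k(t)}\bal_k\bal_k'\to\bL(t)$ for every $t$.
\end{lemma}

\begin{proof}
(a) The first claim is the existence of the Riemann--Stieltjes integral for functions of bounded variation without common discontinuities. By homogeneity, the second sum is the integral of a step function bounded by $\bP(c)/\nu(c)$. This function converges to the integrand in \eqref{Mstar} wherever $\bM$ is differentiable and $\nu$ is continuous. Dominated convergence applies.

(b) Take finite sets $T_l\supset\{0,c\}$ increasing to a dense set which contains all discontinuities of $\bL$. For consecutive points $s<t$ of $T_l$, write $\bL(t)-\bL(s)$ as a sum of two matrices of the form $\bal\bal'$, and assign the two vectors to the indices $k(t)-1$ and $k(t)$. Set all other vectors to zero. Let $l$ tend to infinity with $n$ so slowly that $k(t)-k(s)\ge2$ always holds. The partial sums are then eventually exact at each point of $\bigcup T_l$. At the other points they converge by monotonicity and continuity.
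\end{proof}

Let $\bO$ be an orthogonal matrix whose first $k$ columns span the column space of $\bSig^{1/2}\bB_k$, for every $k$. Put $\bxi_i=(1,\bx_i'\bO)'$, with coordinates numbered $0,\dots,p$, and let $\bPi_k$ be the projection on the coordinates $0,\dots,k$. In the next lemma $C$ and the constants in $O(\cdot)$ depend only on $\kappa_0$. By (A2), for symmetric $\bC$,
\begin{equation}\label{mom}
\E\bxi_i\bxi_i'=\bI,\qquad\Var(\bxi_i'\bC\bxi_i)\le C\tr\bC^2,\qquad\E(\bv'\bxi_i)^4\le C\|\bv\|^4 .
\end{equation}

\begin{lemma}\label{lem:rmt}
Assume (A2). Let $\delta=\delta_n\in(0,1)$ satisfy $1/\delta=n^{o(1)}$, and let
\begin{equation}\label{range}
1\le k\le\tilde k\le p,\qquad n\ge m\ge\tilde m\ge\tilde k+\delta n .
\end{equation}
Put $\bPi=\bPi_k$, $\bT=n^{-1}\sum_{i\le m}\bPi\bxi_i\bxi_i'\bPi$ and $d=(m-k)/n$. A tilde marks the same objects for $(\tilde k,\tilde m)$, and $+$ denotes the inverse on the range of the corresponding projection. Then
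\[
d\,\bu'\bT^+\bv-\bu'\bPi\bv\qquad\text{and}\qquad d\tilde d\,\bu'\bT^+\tilde\bT^+\bv-\frac m{m-k}\bu'\bPi\bv
\]
are negligible, uniformly in \eqref{range}, in $\bO$ and in the nonrandom unit vectors $\bu,\bv$.
\end{lemma}

\begin{proof}
\emph{Step 1: resolvents.} Let $n^{-1/10}\le\eta\le1$ and $\epsilon=n^{-1/2}\eta^{-3}\le n^{-1/5}$. Put $\bR=(\bT+\eta\bPi)^+$, and let $\bR_i$ be the same matrix computed without observation $i$. Both have norm at most $1/\eta$. Let
\[
\beta_i=(1+\bxi_i'\bR_i\bxi_i/n)^{-1},\qquad r=\E\tr\bR/n,\qquad\beta=(1+r)^{-1}.
\]
For $i\le m$, the Sherman--Morrison formula and the bound $\bR_i^2\preceq\bR_i/\eta$ give
\[
\bR_i-\bR=\beta_i\bR_i\bxi_i\bxi_i'\bR_i/n,\qquad\bR\bxi_i=\beta_i\bR_i\bxi_i,\qquad\beta_i\|\bR_i\bxi_i\|^2/n\le1/\eta .
\]
Since $\bR_i$ and $\tilde\bR_i$ are independent of $\bxi_i$, it follows from \eqref{mom} that
\[
|\tr(\bR-\bR_i)|\le\frac1\eta,\quad
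\|\bu'(\bR-\bR_i)\bv\|_{L^2}\le\frac C{n\eta^2},\quad
\|\bu'(\bR\tilde\bR-\bR_i\tilde\bR_i)\bv\|_{L^2}\le\frac C{n\eta^3}.
\]
For the term $(\bR-\bR_i)(\tilde\bR-\tilde\bR_i)$ in the last bound we used $\beta_i\tilde\beta_i|\bxi_i'\bR_i\tilde\bR_i\bxi_i|/n\le1/\eta$. By the Efron--Stein inequality, $\bu'\bR\bv$ and $\bu'\bR\tilde\bR\bv$ have standard deviations $O(\epsilon)$, and that of $\tr\bR/n$ is at most $n^{-1/2}\eta^{-1}$. With \eqref{mom} this yields $\|\beta_i-\beta\|_{L^2}\le Cn^{-1/2}\eta^{-1}$.

The identities $\bPi=\bR\bT+\eta\bR$ and $\bR=\bR\tilde\bT\tilde\bR+\eta\bR\tilde\bR$ read
\[
\bPi=\frac1n\sum_{i\le m}\beta_i\bR_i\bxi_i\bxi_i'\bPi+\eta\bR,\qquad
\bR=\frac1n\sum_{i\le\tilde m}\beta_i\tilde\beta_i\bR_i\bxi_i\bxi_i'\tilde\bR_i+\eta\bR\tilde\bR .
\]
The second one uses $k\le\tilde k$ and $\tilde m\le m$. Taking expectations of the trace of the first identity, and of the bilinear forms of both, we get
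\begin{align}
m\beta/n&=d+\eta r+O(\epsilon),\label{e1}\\
\bu'\bPi\bv&=(m\beta/n+\eta)\,\E\bu'\bR\bv+O(\epsilon),\nonumber\\
\E\bu'\bR\bv&=(\tilde m\beta\tilde\beta/n+\eta)\,\E\bu'\bR\tilde\bR\bv+O(\epsilon).\nonumber
\end{align}
Since $d\ge\delta$, equation \eqref{e1} gives $\beta\ge\delta/2$ for large $n$, and so
\begin{equation}\label{rb}
\E\tr\bR/n\le2/\delta .
\end{equation}
For $\eta=n^{-1/10}$ we obtain $m\beta/n=d+O(\eta/\delta)$ and $\tilde m\beta\tilde\beta/n=nd\tilde d/m+O(\eta/\delta^2)$. Chebyshev's inequality now proves the lemma with $\bR,\tilde\bR$ in place of $\bT^+,\tilde\bT^+$.

\emph{Step 2: the smallest eigenvalue.} We use a small-ball argument in the manner of Koltchinskii and Mendelson (2015). Let $\eta_0=n^{-1/100}$ and $l=\lfloor\delta n/2\rfloor$. Form $\bT_0$ like $\bT$ from the first $m-l$ observations, and put $\bR_0=(\bT_0+\eta_0\bPi)^+$. By \eqref{rb}, $\E\tr\bR_0\le4n/\delta$.

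Let $\mathcal V$ be the set of unit vectors in the range of $\bPi$ with $\bv'\bT_0\bv\le\eta_0$. For $\bv\in\mathcal V$ and any $\bg$ we have $(\bv'\bg)^2\le2\eta_0\,\bg'\bR_0\bg$. Conditionally on $\bT_0$, symmetrization and contraction (Ledoux and Talagrand, 1991) bound the expectation of
\[
Y=\sup_{\bv\in\mathcal V}\Big|\frac1l\sum_{m-l<i\le m}|\bv'\bxi_i|-\E|\bv'\bxi_m|\Big|
\]
by $4\E\sup_{\mathcal V}|\bv'\bg|$, where $\bg$ is the average of these $l$ vectors $\bxi_i$ with independent random signs. Hence $\E Y\le4(2\eta_0\E\tr\bR_0/l)^{1/2}\le C\eta_0^{1/2}/\delta$.

By H\"older's inequality and \eqref{mom}, $\E|\bv'\bxi_m|\ge c_0>0$ for every unit vector. Outside an event of probability $C\eta_0^{1/2}/\delta$ we have $Y\le c_0/2$. Then every $\bv\in\mathcal V$ satisfies $\bv'\bT\bv\ge lc_0^2/(4n)\ge\eta_0$ for large $n$. The other unit vectors in the range of $\bPi$ satisfy $\bv'\bT\bv\ge\eta_0$ by definition. So $\bT\succeq\eta_0\bPi$ outside that event, and likewise for $\tilde\bT$. Then, with $\eta=n^{-1/10}$, we have $\|\bT^+-\bR\|\le\eta/\eta_0^2$ and $\|\bT^+\tilde\bT^+-\bR\tilde\bR\|\le2\eta/\eta_0^3$, which completes the proof.
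\end{proof}

\begin{lemma}\label{lem:fund}
Assume (A1) and (A2). Uniformly in \eqref{range} and in $(\bmu,\bSig)$, the following matrices are negligible:
\begin{gather*}
\bP_k^{-1/2}\big(\hat\bP(k,m)-\bP_k\big)\bP_k^{-1/2},\qquad
\bP_k^{-1/2}\big(\bZ'\bF(k,m)-\bM_k\big)\bP_k^{-1/2},\\
\bP_k^{-1/2}\Big(\bF(k,m)'\bSig\bF(\tilde k,\tilde m)-\frac{\bP_k}{1-k/m}+\bE\Big)\bP_{\tilde k}^{-1/2}.
\end{gather*}
\end{lemma}

\begin{proof}
We use a least squares representation related to that of Britten-Jones (1999). Let $\bA$ be the $(p+1)\times2$ matrix whose row $0$ is $\ba_0'=(0,-1)$ and whose other rows form $\bO'\bSig^{-1/2}\bZ$. Then $\bA'\bPi_k\bA=\bP_k$. To a pair $(w_0,\bw)$ assign the vector $\bu=(w_0+\bw'\bmu,\ \bw'\bSig^{1/2}\bO)'$. Then
\[
w_0+\bw'\by_i=\bu'\bxi_i,\qquad\bA'\bu=(\bw'\bi,-w_0)',
\]
and $\bw$ lies in the $k$th universe exactly when $\bu=\bPi_k\bu$. For $\bla\in\mathbb R^2$, maximize
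\begin{equation}\label{var}
2(\bw'\bi,-w_0)\bla-\frac1m\sum_{i\le m}(w_0+\bw'\by_i)^2
\end{equation}
over such pairs. Eliminating $w_0$ shows that the maximizer is $\bw=\bF(k,m)\bla/(1-k/m)$ and that the maximum is $\bla'(\hat\bM(k,m)+\bE)\bla$. In terms of $\bu$ the maximizer is $(m/n)\bT^+\bA\bla$.

Put $\bU=d\,\bT^+\bA$. Comparing the two solutions, we see that $\hat\bP(k,m)=\bA'\bU$ and that the last $p$ rows of $\bU$ form $\bO'\bSig^{1/2}\bF(k,m)$. Hence, with $\mathbf e_0$ the unit vector of coordinate $0$,
\[
\bZ'\bF(k,m)=\bA'\bU-\ba_0\mathbf e_0'\bU,\qquad
\bF(k,m)'\bSig\bF(\tilde k,\tilde m)=\bU'\tilde\bU-\bU'\mathbf e_0\mathbf e_0'\tilde\bU .
\]
Apply Lemma \ref{lem:rmt} to $\mathbf e_0$ and to the columns of $\bPi_k\bA\bP_k^{-1/2}$ and $\bPi_{\tilde k}\bA\bP_{\tilde k}^{-1/2}$, which are unit vectors. Since $\ba_0\ba_0'=\bE$ and $\|\bP_k^{-1/2}\ba_0\|\le1$, the claims follow.
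\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
For $1\le j\le J^*$ we have $m_j-k_j\ge k_j/J\ge(p-1)/J^2$, so Lemma \ref{lem:fund} applies with $\delta$ of order $J^{-2}$. Its conclusions remain true if a normalizing matrix $\bP_k$ is replaced by one with a larger index, because $\|\bP_{\tilde k}^{-1/2}\bP_k^{1/2}\|\le1$ for $k\le\tilde k$. The claim on $\bZ'\bD_j$ follows by subtraction.

The approximation of $\bF(k,m)'\bSig\bF(\tilde k,\tilde m)$ does not depend on $(\tilde k,\tilde m)$. For $j<l$ the contributions of the two terms of $\bD_l$ therefore cancel. For $j=l\ge1$ the four products add up to $\bN_j$. For $j=l=0$ the approximation is $\bM_1+\bP_1/(n-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
(a) For $1\le j\le J^*$, \eqref{DN} gives
\[
0\preceq\bDel_j\preceq\bP_{k_j},\qquad\frac{k_j-k_{j-1}}n\,\bP_{k_j}\preceq\bN_j\preceq J\,\bP_{k_j}.
\]
So $\bQ_j^{-1}\bN_j\bQ_j^{-1}$, its inverse and $\bQ_j\bK_j\bQ_j^{-1}$ have norms at most $n^{o(1)}$. By Lemma \ref{lem:fund}, the matrices $\bQ_j^{-1}(\hat\bDel_j-\bDel_j)\bQ_j^{-1}$ and $\bQ_j^{-1}(\hat\bN_j-\bN_j)\bQ_j^{-1}$ are negligible. Hence so is $\bQ_j(\hat\bK_j-\bK_j)\bQ_j^{-1}$.

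Now expand $\bX_n$ into its at most $(J+1)^2$ terms, and use Proposition \ref{prop1} together with $\bDel_j\bK_j=\bK_j'\bN_j\bK_j=\bDel_j\bN_j^{-1}\bDel_j$. This shows that $\bQ_{J^*}^{-1}(\bX_n-\bM_n^*)\bQ_{J^*}^{-1}$ is negligible. Finally, apply \eqref{CS} with both zeroth terms equal to $\bP_1$. It gives $\bM_n^*+\bE\succeq\bQ_{J^*}^2/(J(J+1))$, and (a) follows.

(b) Put $\omega_j=1-k_j/m_j$ for $j\le J^*$ and $\omega_j=0$ for $j>J^*$. Let $\bY_j=(k_j-k_{j-1})\bP_{k_{j-1}}/m_j$. For $1\le j\le J^*$ we have $\omega_j^2\bN_j=\omega_j\bDel_j+\vartheta_j\bY_j$, where $\vartheta_j=(m_j-k_j)/(m_j-k_{j-1})\le1$. Hence
\begin{equation}\label{block}
\bDel_j\bN_j^{-1}\bDel_j=\omega_j\bDel_j-(\omega_j\bDel_j):(\vartheta_j\bY_j),
\end{equation}
and $\bM_n^*\succeq\bM_1+\sum_{j=1}^J[\omega_j\bDel_j-(\omega_j\bDel_j):\bY_j]$.

Fix a dyadic partition of $[0,c]$. For large $n$ each of its cells $[s,t]$ is a union of blocks. For these blocks $\omega(t)-o(1)\le\omega_j\le\omega(s)+o(1)$, the sum of the $\bDel_j$ tends to $\bM(t)-\bM(s)$, and the sum of the $\bY_j$ is at most $(t-s)\bP(t)/\nu(t)+o(1)\bI$. By superadditivity and monotonicity of the parallel sum, the cell contributes at least
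\[
\omega(t)\big(\bM(t)-\bM(s)\big)-\Big(\omega(s)\big(\bM(t)-\bM(s)\big)\Big):\frac{(t-s)\bP(t)}{\nu(t)}-o(1)\bI .
\]
Refining the partition and using Lemma \ref{lem:det}(a), we get $\bM_n^*\succeq\bM^*-o(1)\bI$.

By \eqref{block}, $\bM_1\preceq\bM_n^*\preceq\bM_p$. So $\bM_n^*$ is bounded and its first diagonal entry is bounded away from zero. Let $R_n,V_n,s_n$ be its frontier parameters. By (a), $\hat\bw_{NS}$ has mean $R_n+s_n/\gamma+o_P(1)$ and variance $V_n+s_n/\gamma^2+o_P(1)$. The claim follows from \eqref{UM}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We construct a prior under which no rule passes the frontier $\bM^*+\varepsilon\bI$. Fix $\delta\in(0,1)$, $\Lambda>0$ and a partition $0=t_0<\dots<t_J=c$. They do not depend on $n$ and are chosen in Step 5. Within this proof,
\begin{gather*}
k_j=k(t_j),\quad I_j=\{k_{j-1}+1,\dots,k_j\},\quad m_j=n_{k_{j-1}},\quad q_j=\min\{k_{j-1},\lfloor(1-\delta)m_j\rfloor\},\\
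\nu_j=\nu(t_{j-1}),\quad\omega_j=\omega(t_{j-1}),\quad\bar\omega_j=\max(\omega_j,\delta),\quad\bDel_j=\bM(t_j)-\bM(t_{j-1}).
\end{gather*}
Then $q_j/m_j\to1-\bar\omega_j$. If $\omega_j>\delta$, then $q_j=k_{j-1}$ for large $n$.

\emph{Step 1: the markets.} Let $\bz_1=\bb$. Let $\bz_2,\dots,\bz_p$ be an orthonormal basis of $\{\bz:\bz'\bi=0\}$ such that $\bz_1,\dots,\bz_k$ span the $k$th universe for every $k$. Put $r_k=\bz_k'\by$. The data are equivalent to the values of each $r_k$ at the dates $i\le n_k$. For $k\in I_j$ we reveal $r_k$ at all dates $i\le m_j$, which only enlarges the class of rules.

Write $\bM(0)=\ba_1\ba_1'$ with $a_{11}>0$. Put $\bff=(-r_1,1)'$ and $\br_{(j)}=(r_2,\dots,r_{q_j})'$, which is empty for $j=1$. Given parameters $\ba_k\in\mathbb R^2$ and $\bphi_k\in\mathbb R^{q_j-1}$ for $k\in I_j$, define a nondegenerate normal market by requiring that
\begin{equation}\label{model}
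\xi_1=-\ba_1'\bff,\qquad\xi_k=r_k-\ba_k'\bff-\bphi_k'\br_{(j)}\quad(k\in I_j,\ 1\le j\le J)
\end{equation}
be independent standard normal variables. Put $\xi_0=1$. The $\ba_k$ are the coefficients of the spanning regressions of Huberman and Kandel (1987). The variable $\xi_k+a_{k2}$ equals $\bw'\by$ for a vector $\bw$ with $\bZ'\bw=\ba_k$. The first $k$ of these vectors form a $\bSig$-orthonormal basis of the $k$th universe. Therefore $\bM_k=\sum_{l=1}^k\ba_l\ba_l'$, whatever the $\bphi_l$ are.

\emph{Step 2: the prior.} Let $\bGam(t)=\dot\bM(t)1_{\{\|\dot\bM(t)\|\le\Lambda\}}$. The function $\bM(t)-\bM(0)-\int_0^t\bGam$ is nondecreasing; let $\bal_k$ be its vectors from Lemma \ref{lem:det}(b). With $\ell=c/(p-1)\sim1/n$, put $\bGam_k=\int_{(k-2)\ell}^{(k-1)\ell}\bGam(t)\,dt$. Draw independently
\[
\ba_k\sim N(\bal_k,\bGam_k),\qquad\bphi_k\sim N(\mathbf0,\tau_j\bI/n),\qquad k\in I_j .
\]
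The constants $\tau_1,\dots,\tau_J$ are chosen successively in Step 3.

We have $\|\bGam_k\|=O(1/n)$ and $\sum\|\bal_k\|^2=O(1)$, so the variances of the entries of the $\ba_k\ba_k'$ sum to $O(1/n)$. Let $\bPhi_j$ be the matrix with rows $\bphi_k'$, $k\in I_j$. By Kolmogorov's inequality and the usual bound on the norm of a Gaussian matrix, the set $\mathcal T_n$ of parameters with
\[
\max_k\|\bM_k-\E\bM_k\|\le n^{-1/4},\qquad\|\bPhi_j\|\le3\sqrt{c\tau_j}\quad(1\le j\le J)
\]
has prior probability tending to one. Every sequence of parameters from the sets $\mathcal T_n$ has the profile $\bM(\cdot)$.

The covariance matrix of $(r_2,\dots,r_p)$ is $(\bI-\bPhi)^{-1}(\bI+\bv\bv')(\bI-\bPhi')^{-1}$. Here $\bv=(a_{21},\dots,a_{p1})'/a_{11}$, and $\bPhi$ is the strictly block lower triangular matrix formed from the $\bPhi_j$. Since $\bPhi^J=0$, both $\bI-\bPhi$ and its inverse are bounded on $\mathcal T_n$. Thus \eqref{cond} holds on $\mathcal T_n$ for a constant $\kappa$. The same formula, applied to the first $j-1$ blocks, bounds the smallest eigenvalue of the covariance matrix of $\br_{(j)}$ from below by a positive constant that does not depend on $\tau_j,\dots,\tau_J$.

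\emph{Step 3: the posterior.} Probabilities now refer to the joint law of parameters and data. Let $\bW_j$, $\bX_j$ and $\bXi_j$ be the matrices whose rows are the values of $\bff'$, $\br_{(j)}'$ and $(\xi_0,\dots,\xi_{q_j})$ at the first $m_j$ dates. By \eqref{model}, $(\bW_j,\bX_j)=\bXi_j\bL_j$, where $\bL_j$ is invertible and depends only on the parameters of the blocks before $j$.

By rotation invariance, $\bXi_j'\bXi_j$ is distributed as the Gram matrix of a standard Gaussian matrix whose first column is rescaled to length $\sqrt{m_j}$. For a standard Gaussian $m\times q$ matrix with $q/m\to u<1$, the smallest singular value divided by $\sqrt m$ tends to $1-\sqrt u$, and the trace of the inverse Gram matrix tends to $u/(1-u)$ (Bai and Silverstein, 2010). Hence, with probability tending to one,
\begin{equation}\label{wish}
\|(\bXi_j'\bXi_j)^{-1}\|\le C/n,\qquad\tr(\bXi_j'\bXi_j)^{-1}=1/\bar\omega_j-1+o_P(1),
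\end{equation}
where $C$ does not depend on $\tau_1,\dots,\tau_J$. Together with Step 2 this gives $\bX_j'\bX_j\succeq n\lambda_j\bI$ with probability tending to one, for a constant $\lambda_j>0$ that does not depend on $\tau_j,\dots,\tau_J$.

The likelihood is the product over $k$ of the likelihoods of the regressions \eqref{model}, and the prior is a product. Given the data, the vectors $\bth_k=(\ba_k',\bphi_k')'$ are therefore independent and normal. Denote their means by $\bar\bth_k=(\bar\ba_k',\bar\bphi_k')'$ and their covariance matrices by $\bC_k$. For $k\in I_j$,
\begin{equation}\label{post}
\begin{pmatrix}0&0\\0&(\bX_j'\bX_j+n\bI/\tau_j)^{-1}\end{pmatrix}\preceq\bC_k\preceq(\bL_j'\bXi_j'\bXi_j\bL_j)^{-1}.
\end{equation}
Indeed, the left side is the posterior covariance when $\ba_k$ is also given, and the right side is the least squares covariance. Integrating out $\bphi_k$ shows that the posterior covariance of $\ba_k$ is $\bGam_k:\bH_j$, where
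\begin{align*}
\bH_j^{-1}&=\bW_j'(\bI+\tau_j\bX_j\bX_j'/n)^{-1}\bW_j\\
&\preceq\bW_j'\big(\bI-\bX_j(\bX_j'\bX_j)^{-1}\bX_j'\big)\bW_j+\bW_j'\bW_j/(\tau_j\lambda_j).
\end{align*}
If $w_0+\bw'\by=-\bg'\bff+\boldsymbol\psi'\br_{(j)}$, then $(\bw'\bi,-w_0)=\bg'$. Maximizing \eqref{var} over $\boldsymbol\psi$ and then over $\bg$ shows that the first term of the last display equals $m_j(\hat\bM(q_j,m_j)+\bE)^{-1}$. If $\omega_j>\delta$, this term divided by $n$ tends in probability to $\nu_j\omega_j\bP(t_{j-1})^{-1}$, by Lemma \ref{lem:fund}. Also $\bW_j'\bW_j/n$ has a finite limit that does not depend on $\tau_1,\dots,\tau_J$.

We can therefore choose $\tau_1,\tau_2,\dots,\tau_J$ in turn so large that, with probability tending to one,
\begin{equation}\label{tau}
(\bX_j'\bX_j+n\bI/\tau_j)^{-1}\succeq(1-\delta)(\bX_j'\bX_j)^{-1},\qquad
\frac{\bH_j}\ell\succeq(1-\delta)\frac{\bP(t_{j-1})}{\nu_j\omega_j}\quad\text{if }\omega_j>\delta .
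\end{equation}

Given the data on $r_1,\dots,r_{k_{j-1}}$, the vectors $\bar\ba_k$, $k\in I_j$, are independent with laws $N(\bal_k,\bGam_k-\bGam_k:\bH_j)$. The variance bound of Step 2 gives
\[
\sum_{k\in I_j}\bar\ba_k\bar\ba_k'=\bDel_j-\sum_{k\in I_j}\bGam_k:\bH_j+o_P(1).
\]
By concavity, $\bGam_k:\bH_j\succeq\int_{(k-2)\ell}^{(k-1)\ell}\bGam(t):(\bH_j/\ell)\,dt$. Put
\[
\boldsymbol\Psi_j=\int_{t_{j-1}}^{t_j}\big(\omega_j\bGam(t)\big):\frac{\bP(t_{j-1})}{\nu_j}\,dt,\qquad\text{so that}\quad0\preceq\boldsymbol\Psi_j\preceq\omega_j\bDel_j .
\]
Up to $o_P(1)$, the matrix $\bar\omega_j\sum_{k\in I_j}\bar\ba_k\bar\ba_k'$ is at most $\omega_j\bDel_j-(1-\delta)\boldsymbol\Psi_j$ if $\omega_j>\delta$, by \eqref{tau}, and at most $\delta\bDel_j$ otherwise. Both bounds are at most $\omega_j\bDel_j-\boldsymbol\Psi_j+\delta\bDel_j$. Thus
\begin{equation}\label{Mbar}
\bar\bM:=\ba_1\ba_1'+\sum_j\bar\omega_j\sum_{k\in I_j}\bar\ba_k\bar\ba_k'
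\preceq\bM(0)+\sum_j(\omega_j\bDel_j-\boldsymbol\Psi_j)+\delta\bM(c)+o_P(1)\bI .
\end{equation}

\emph{Step 4: an arbitrary rule.} Let $\by$ be a future return vector. Define $\bar\xi_k$ by \eqref{model} with $\bar\bth_k$ in place of $\bth_k$, and put $\bar\xi_1=\xi_1$ and $\bar\ba_1=\ba_1$. Together with the constant, the $\bar\xi_k$ form a basis of the affine functions of $\by$. Hence
\[
\hat\bw'\by=h_0+\sum_{k=1}^ph_k\bar\xi_k ,
\]
where the $h_k$ depend only on the data and the randomization of the rule. Written in terms of $1,r_1,\dots,r_p$, the left side has constant term $0$ and coefficient $\hat\bw'\bi=1$ at $r_1$. Comparing these two coefficients gives
\begin{equation}\label{budget}
(1,h_0)'=\sum_{k=1}^ph_k\bar\ba_k .
\end{equation}
In particular $\bh=(h_1,\dots,h_p)'\ne\mathbf0$. Let $\bh_j$ be its part in $I_j$. In terms of the true innovations,
\[
\hat\bw'\by=h_0+\sum_{k=1}^ph_k\xi_k+\sum_{j=1}^J\zeta_j,\qquad
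\zeta_j=(\bff',\br_{(j)}')\sum_{k\in I_j}h_k(\bth_k-\bar\bth_k).
\]
We identify an affine function of $\by$ with its coordinate vector in the orthonormal basis $\xi_0,\dots,\xi_p$. Its mean is then coordinate $0$, and its variance is the sum of the squares of the other coordinates.

Let $\mathcal G_j$ be generated by the data, the randomization and the parameters of the blocks before $j$. By posterior independence, $\zeta_j$ is a centered normal vector given $\mathcal G_j$. It is supported on the coordinates $0,\dots,q_j$, with covariance matrix $\sum_{k\in I_j}h_k^2\bL_j\bC_k\bL_j'$. By \eqref{wish} and \eqref{post}, this matrix has norm at most $C\|\bh\|^2/n$ with probability tending to one.

For a lower bound on its trace, let $\check\bL_j$ be $\bL_j$ without its first two columns, so that $\bX_j=\bXi_j\check\bL_j$. By \eqref{post} and \eqref{tau}, the covariance matrix is at least
\[
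(1-\delta)\|\bh_j\|^2\,\check\bL_j(\check\bL_j'\bXi_j'\bXi_j\check\bL_j)^{-1}\check\bL_j' .
\]
The last matrix product is $(\bXi_j'\bXi_j)^{-1}$ minus a matrix of rank two which lies between $0$ and $(\bXi_j'\bXi_j)^{-1}$. By \eqref{wish} its trace is $1/\bar\omega_j-1+o_P(1)$.

The conditional mean of $\|\zeta_j\|^2$ is $O_P(\|\bh\|^2)$ and its conditional variance is $O_P(\|\bh\|^4/n)$. The vector $\sum_kh_k\xi_k+\sum_{l<j}\zeta_l$ is $\mathcal G_j$-measurable and has norm $O_P(\|\bh\|)$. The conditional Chebyshev inequality now yields
\begin{gather*}
\langle\zeta_j,\xi_0\rangle=o_P(\|\bh\|),\qquad
\Big\langle\zeta_j,\sum_kh_k\xi_k+\sum_{l<j}\zeta_l\Big\rangle=o_P(\|\bh\|^2),\\
\|\zeta_j\|^2\ge(1-\delta)(1/\bar\omega_j-1)\|\bh_j\|^2-o_P(\|\bh\|^2).
\end{gather*}
With $Q=h_1^2+\sum_j\|\bh_j\|^2/\bar\omega_j\ge\|\bh\|^2$, it follows that
\[
\hat\bw'\bmu=h_0+o_P(\sqrt Q),\qquad\hat\bw'\bSig\hat\bw\ge(1-\delta-o_P(1))\,Q .
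\]
By \eqref{budget} and the Cauchy--Schwarz inequality, $(1,h_0)'(1,h_0)\preceq Q\,\bar\bM$. Since $\bar\bM=O_P(1)$, we conclude that
\begin{equation}\label{final}
\bM[\hat\bw]\preceq(1-\delta)^{-1}\bar\bM+o_P(1)\bI .
\end{equation}

\emph{Step 5: conclusion.} Let the mesh tend to zero and then $\Lambda\to\infty$. By Lemma \ref{lem:det}(a) and dominated convergence, $\bM(0)+\sum_j(\omega_j\bDel_j-\boldsymbol\Psi_j)$ tends to $\bM^*$. By \eqref{Mbar} and \eqref{final}, we can thus fix $\Lambda$, the partition and $\delta$, independently of the rule, so that $\bM[\hat\bw_n]\preceq\bM^*+\varepsilon\bI$ with joint probability tending to one. This also fixes the $\tau_j$ and $\kappa$. The prior average over $\mathcal T_n$ of the probability of the opposite event tends to zero. Hence there are nonrandom points of $\mathcal T_n$ along which that probability tends to zero. They define the required markets.
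\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
(a) Let $c<1$ and $\bN(t)=\bP(t)/(1-t)$. For a partition of $[0,c]$, let $\bDel_j$ and $\bN_j$ be the increments of $\bM$ and $\bN$, and consider $\bM(0)+\sum_j\bDel_j\bN_j^{-1}\bDel_j$. For the trivial partition this is $\bM^\circ$. It is nondecreasing under refinement by \eqref{CS}. It tends to $\bM^*$ as the mesh tends to zero, by Lemma \ref{lem:det}(a) and the identity \eqref{block}, in which now $\vartheta_j=(1-t_j)/(1-t_{j-1})\to1$ uniformly. Thus $\bM^*\succeq\bM^\circ$.

Put $\bK=(\bN(c)-\bN(0))^{-1}\bDel$. By \eqref{CS}, equality holds if and only if $\bP(t)-\bP(0)=(\bN(t)-\bN(0))\bK$ for all $t$, that is,
\[
\bN(t)^{-1}\bP(0)(\bI-\bK)=(1-t)\bI-\bK .
\]
The matrix $\bI-\bK=c(\bN(c)-\bN(0))^{-1}\bN(c)$ is invertible, and the equation always holds at $t=0$ and $t=c$. So it holds for all $t$ exactly when $\bN(t)^{-1}$ is affine. To obtain such a profile, interpolate between $\bP(0)^{-1}$ and $\bP(c)^{-1}$ linearly in the variable $1/(1-t)$. The interpolant is positive definite and nonincreasing, so its inverse is nondecreasing.

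Let $c\ge1$. Every subinterval makes a positive semidefinite contribution to \eqref{Mstar}, so $\bM^*\succeq\bM(0)=\bM^\circ$. If $\bM(t)\ne\bM(0)$ for some $t<1$, the contribution of $[0,t]$ is nonzero by the case just treated. If $\bM$ is constant on $[0,1)$, both integrals vanish. The profile with a single jump at $c$ is of this kind.

(b) Let $\bD=\bF(p,n)-\bF(1,n)$ and $\bC=(\bb,\bD)$. Both columns of $\bF(1,n)$ are multiples of $\bb$, and the first is $\hat P_{11}(1,n)\bb$. Lemma \ref{lem:fund} therefore shows that $\bb'\bSig\bD\to\mathbf0$, $\bZ'\bD\to\bDel$ and $\bD'\bSig\bD\to\bN(c)-\bN(0)\succ0$ in probability. The portfolios in question lie in the column space of $\bC$. By the Cauchy--Schwarz inequality,
\[
\bM[\hat\bw]\preceq\bZ'\bC(\bC'\bSig\bC)^{-1}\bC'\bZ=\bM^\circ+o_P(1).
\]
For a single block we have $\bM_n^*\to\bM^\circ$, and the proof of the relation $U(\hat\bw_{NS})=\cU(\bM_n^*)+o_P(1)$ in Theorem \ref{th1} applies with $(1-p/n)^{-1}$ in place of $J$.

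(c) Apply Theorem \ref{th2} to a profile which has the same endpoints as $\bM(\cdot)$ and gives equality in (a). This yields markets $(\bmu,\bSig)$ which satisfy \eqref{cond} and in which $\bM[\hat\bw_n]\preceq\bM^\circ+\varepsilon\bI$ with probability tending to one. We rotate these markets so that their profile becomes $\bM(\cdot)$.

Let $\bv_2,\dots,\bv_p$ be a $\bSig$-orthonormal basis of the $\bSig$-orthogonal complement of $\bb$, and let $\bA$ have the rows $\bv_k'\bZ$. Then $\bA'\bA=\bM_p-\bM_1\to\bDel$. By changing the basis we can turn $\bA$ into any $(p-1)\times2$ matrix with the same Gram matrix.

Let $\bA_*$ have as rows the vectors that Lemma \ref{lem:det}(b) assigns to $\bM(\cdot)-\bM(0)$. Write $\bA_*=\bU(\bA_*'\bA_*)^{1/2}$ with $\bU'\bU=\bI$, and choose the basis for which $\bA=\bU(\bM_p-\bM_1)^{1/2}$. Then $\|\bA-\bA_*\|\to0$. So the frontier matrices of the spaces $\mathcal W_k=\mathrm{span}(\bb,\bv_2,\dots,\bv_k)$ have the limiting profile $\bM(\cdot)$.

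Both $\mathcal W_1$ and the first universe are spanned by $\bi$. Gram--Schmidt orthogonalization therefore provides an orthogonal $\bO$ with $\bO\bi=\bi$ which maps every $\mathcal W_k$ onto the $k$th universe. The market $(\bO\bmu,\bO\bSig\bO')$ has the profile $\bM(\cdot)$ and satisfies \eqref{cond}. By equivariance, $\bM[\hat\bw_n]$ has the same law in this market as in the original one.
\end{proof}

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Anderson, T.W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. \emph{Journal of the American Statistical Association} 52.
\item Anderson, W.N. and R.J. Duffin (1969). Series and parallel addition of matrices. \emph{Journal of Mathematical Analysis and Applications} 26.
\item Ando, R. and F. Komaki (2023). On high-dimensional asymptotic properties of model averaging estimators. arXiv:2308.09476.
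\item Bai, Z. and J.W. Silverstein (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer.
\item Bodnar, T., A. Derumigny and N. Parolya (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.
\item Bodnar, T., Y. Okhrin and N. Parolya (2023). Optimal shrinkage-based portfolio selection in high dimensions. \emph{Journal of Business \& Economic Statistics} 41. arXiv:1611.01958.
\item Bodnar, T. and N. Parolya (2024). Reviving pseudo-inverses: asymptotic properties of large dimensional Moore--Penrose and ridge-type inverses with applications. arXiv:2403.15792.
\item Bodnar, T., N. Parolya and W. Schmid (2018). Estimation of the global minimum variance portfolio in high dimensions. \emph{European Journal of Operational Research} 266.
\item Bodnar, T., N. Parolya and E. Thors\'en (2021). Dynamic shrinkage estimation of the high-dimensional minimum-variance portfolio. arXiv:2106.02131.
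\item Bodnar, T., N. Parolya and E. Thors\'en (2022). Two is better than one: regularized shrinkage of large minimum variance portfolio. arXiv:2202.06666.
\item Britten-Jones, M. (1999). The sampling error in estimates of mean-variance efficient portfolio weights. \emph{Journal of Finance} 54.
\item Chang, J., Y. Ding, Z. Shi and B. Zhang (2026). Zero variance portfolio. arXiv:2602.19462.
\item DeMiguel, V., L. Garlappi and R. Uppal (2009). Optimal versus naive diversification: how inefficient is the $1/N$ portfolio strategy? \emph{Review of Financial Studies} 22.
\item Dicker, L.H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli} 22.
\item Efromovich, S.Y. and M.S. Pinsker (1984). A learning algorithm for nonparametric filtering. \emph{Automation and Remote Control} 45.
\item Frahm, G. and C. Memmel (2010). Dominating estimators for minimum-variance portfolios. \emph{Journal of Econometrics} 159.
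\item Gramacy, R.B., J.H. Lee and R. Silva (2007). On estimating covariances between many assets with histories of highly variable length. arXiv:0710.5837.
\item Hansen, B.E. (2007). Least squares model averaging. \emph{Econometrica} 75.
\item Huberman, G. and S. Kandel (1987). Mean-variance spanning. \emph{Journal of Finance} 42.
\item James, W. and C. Stein (1961). Estimation with quadratic loss. \emph{Proceedings of the Fourth Berkeley Symposium} 1.
\item Kan, R. and G. Zhou (2007). Optimal portfolio choice with parameter uncertainty. \emph{Journal of Financial and Quantitative Analysis} 42.
\item Koltchinskii, V. and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices} 2015.
\item Lassance, N., R. Vanderveken and F. Vrins (2024). Optimal portfolio size under parameter uncertainty. Working paper.
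\item Ledoit, O. and M. Wolf (2017). Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. \emph{Review of Financial Studies} 30.
\item Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\item LeJeune, D., H. Javadi and R. Baraniuk (2020). The implicit regularization of ordinary least squares ensembles. \emph{Proceedings of AISTATS}.
\item Markowitz, H. (1952). Portfolio selection. \emph{Journal of Finance} 7.
\item Merton, R.C. (1972). An analytic derivation of the efficient portfolio frontier. \emph{Journal of Financial and Quantitative Analysis} 7.
\item Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Annals of Statistics} 50.
\item Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission} 16.
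\item Stambaugh, R.F. (1997). Analyzing investments whose histories differ in length. \emph{Journal of Financial Economics} 45.
\end{list}
\end{small}

\end{document}
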